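# THE HÖLDER INEQUALITIES FOR THE L₁-MEDIAN: A SHORT PROOF AND A CORRECTION. APPLICATION TO THE CONDITIONAL L₁-MEDIAN (MIXING CASE)

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $m(\mu)$ be an L₁-median of a probability measure $\mu$ on $\mathbb R^d$ ($d\ge2$), for the $l_q$-norm with $q\ge2$. Cadre stated two Hölder inequalities of order $1/2$ for $\mu\mapsto m(\mu)$, in terms of a curvature constant $K$, and asserted that $K>0$ under a non-collinearity hypothesis. We give a short, self-contained proof from the slope of one convex function of a real variable. For $q=2$ it yields the whole theorem, with a better constant. For $q>2$ it yields both inequalities whenever $K>0$, and we determine exactly when this happens. A counterexample shows that non-collinearity is not enough for any $q>2$. The same argument gives a uniform almost sure rate for the kernel estimator of the conditional L₁-median. This uses Cadre's mixing and regularity assumptions, together with $K>0$ when $q>2$, and improves the stochastic term of his bound.

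**AMS subject classification:** 62G07; 62H12; 60B10.
**Key-words and phrases:** L₁-median, BL-metric, quadratic growth, nonparametric estimation, mixing.

## 1 Introduction

### 1.1 The L₁-median. Aims of this note

Weber's location problem [9] asks for a site whose total distance to finitely many given points is least. Replacing these points by a measure $\mu$ in the set $\mathcal P_d$ of probability measures on $\mathbb R^d$, one calls *L₁-median* of $\mu$ any minimizer $m(\mu)$ of the convex function
$$\varphi_\mu(\alpha)=\int(\|t-\alpha\|-\|t\|)\,\mu(dt).$$
Kemperman [5] showed that a median exists. He also showed that it is unique when the norm is strictly convex and no straight line carries $\mu$, and that a unique median depends continuously on $\mu$.

Cadre [2, Theorem 2.1] made this continuity quantitative for $l_q$-norms. His proof splits $\varphi_\mu$ into three parts and treats each separately. It recombines them through Kemperman's first-order characterization of medians, and then compares two objective functions uniformly over a union of balls. The positivity of the constant is deduced from another lemma of Kemperman.

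Our first aim is a shorter proof. Along a ray leaving the median, the slope of $\varphi_\mu$ starts from a nonnegative value and increases at a known rate. One integration then gives the growth of $\varphi_\mu$, and one test function gives both inequalities. No optimality condition in $\mathbb R^d$ is needed, and an atom at the median requires no attention. Positivity is read off from a sum of squares.

That sum of squares also shows that the statement in [2] has to be corrected when $q>2$. Lemma 3.1 of [2] infers a positive definite Hessian from strict convexity. Its conclusion is true for $q=2$ and false in general for $q>2$, where the Hölder property itself can fail (Proposition 2.1). We therefore prove the theorem as stated for $q=2$. For $q>2$ we prove it in every case where its constant is positive, which is every case where it can hold.

The constant $K$, and the idea of taking curvature only from the mass far from the median, are Cadre's. Passing from quadratic growth to stability of minimizers is standard in optimization [1, Section 4.4]. Related growth estimates, with other constants, are due to Cardot, Cénac and Zitt [3] in Hilbert spaces and to Schötz [8] in Hadamard spaces. Minsker and Strawn [7, Theorem 2.3] have a bound of the same shape as our Lemma 3.1 for finite Euclidean samples. We use none of these results.

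Our second aim is the statistical application [2, Theorem 2.2]. We derive it from the same growth estimate and the convexity argument of Hjort and Pollard [4, Lemma 2]. This avoids both a preliminary bound on the estimators and a separate study of the kernel density estimator.

Notation is fixed in Section 1.2. Section 2 contains the statements and Section 3 the proofs.

### 1.2 Notation and hypothesis

Throughout, $d\ge2$ is an integer, $q\ge2$ is real, $\|\cdot\|$ is the $l_q$-norm, and $B(a,\delta)$ is the closed ball. The BL-metric is
$$\pi(\mu,\nu)=\sup\Big\{\Big|\int f\,d(\mu-\nu)\Big|\;:\;\operatorname{Lip}(f)+\sup|f|\le1\Big\}.$$
We write $m(\mu)$ for an arbitrarily chosen median of $\mu$. For $\gamma\in\,]0,1]$, put
$$\varphi_{\mu,\gamma}(\alpha)=\int_{B^c(m(\mu),\gamma)}(\|t-\alpha\|-\|t\|)\,\mu(dt),\qquad 
K(\mu,\gamma)=\inf_{\alpha\in B(m(\mu),\gamma/2),\ \|l\|=1}l^T H\varphi_{\mu,\gamma}(\alpha)\,l,$$
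where $H$ denotes the Hessian. The norm is $C^2$ off the origin, and by homogeneity its first two derivatives are bounded outside any neighborhood of the origin. So $\varphi_{\mu,\gamma}$ is $C^2$ near $B(m(\mu),\gamma/2)$, and may be differentiated there under the integral sign. The infimum is therefore attained, and it is nonnegative by convexity.

Let $S(\mu,\gamma)=\operatorname{supp}\mu\cap B^c(m(\mu),\gamma)$. The hypothesis of [2] is:

**$H(\mu,\gamma)$:** *the set $S(\mu,\gamma)$ has positive $\mu$-measure and lies in no straight line.*

Finally, for $l\neq0$, and with the convention $0^0=1$, let
$$N_l=\{u\in\mathbb R^d:\ |u_iu_j|^{q-2}(u_il_j-u_jl_i)=0\ \text{ for all } i<j\}.$$
For $q=2$ this is the line $\mathbb Rl$. For $q>2$ it lies in the union of that line and the coordinate hyperplanes.

## 2 The results

### 2.1 Hölder inequalities for the L₁-median

**Theorem 2.1** *Let $\mu,\nu\in\mathcal P_d$, $\gamma\in\,]0,1]$ and $r=\|m(\mu)-m(\nu)\|$. Then*

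*i)* $\quad\gamma K(\mu,\gamma)\,r^2\le 8(1+r)^2\,\pi(\mu,\nu)$;

*ii)* $\quad\gamma K(\mu,\gamma)\,r^2\le 8(1+r)\max_{\alpha\in\{m(\mu),m(\nu)\}}|\varphi_\mu(\alpha)-\varphi_\nu(\alpha)|$;

*iii) $K(\mu,\gamma)=0$ if and only if $S(\mu,\gamma)\subset\alpha+N_l$ for some $\alpha\in B(m(\mu),\gamma/2)$ and some unit vector $l$. In particular, $K(\mu,\gamma)>0$ if $q=2$ and $H(\mu,\gamma)$ holds. For any $q\geq 2$, $K(\mu,\gamma)>0$ if $S(\mu,\gamma)$ has positive Lebesgue measure.*

**Remark 2.1** Let $A=1+\|m(\mu)\|+\|m(\nu)\|$, so that $1+r\le A$. When $K(\mu,\gamma)>0$, assertions i) and ii) give
$$r^2\le\frac{8A^2}{\gamma K(\mu,\gamma)}\,\pi(\mu,\nu),\qquad r^2\le\frac{8A}{\gamma K(\mu,\gamma)}\sup_{\|\alpha\|\le A}|\varphi_\mu(\alpha)-\varphi_\nu(\alpha)|.$$
These are the two inequalities of [2, Theorem 2.1], the first with $8$ in place of $24$. Taking $\nu=\mu$ shows that the median of $\mu$ is then unique.

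The next example shows that the distinction between $q=2$ and $q>2$ is unavoidable. It is not used in the proof of the theorem.

**Proposition 2.1** *For each $q\ge2$ there are measures $\mu$ and $\nu_\varepsilon$ ($0<\varepsilon<1$), with unique medians, such that $H(\mu,\gamma)$ holds for all $\gamma\in\,]0,1]$ and*
$$m(\mu)=0,\qquad\|m(\nu_\varepsilon)\|=\varepsilon,\qquad\pi(\mu,\nu_\varepsilon)\le\varepsilon^q,\qquad\sup_\alpha|\varphi_\mu(\alpha)-\varphi_{\nu_\varepsilon}(\alpha)|\le2\varepsilon^q.$$

**Remark 2.2** Let $\varepsilon\to0$. For $q=2$, we see that the exponent $1/2$ is optimal. For $q>2$, this $\mu$ has $K(\mu,\gamma)=0$ by i). Moreover, both inequalities of Remark 2.1 fail for it, whatever positive number is substituted for $K(\mu,\gamma)$.

### 2.2 Estimation of the conditional L₁-median

Let $(X_i,Y_i)_{i\ge1}$ have the law of a random vector $(X,Y)$ in $\mathbb R^p\times\mathbb R^d$. Let $\mathcal C\subset\mathbb R^p$ be compact, and let $\mu_x$ be the law of $Y$ given $X=x$. Given a probability density $L$ on $\mathbb R^p$ and positive bandwidths $h_n\to0$, estimate $\mu_x$ by
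$$\mu_x^n=\frac{\sum_{i=1}^nL\big((x-X_i)/h_n\big)\,\delta_{Y_i}}{\sum_{i=1}^nL\big((x-X_i)/h_n\big)}.$$
With $|\cdot|$ a norm on $\mathbb R^p$, the assumptions are as follows.

**(A1)** For some $\gamma\in\,]0,1]$, $K(\mu_x,\gamma)>0$ for every $x\in\mathcal C$.

**(A2)** The sequence $(X_i,Y_i)$ is strictly stationary, and its strong mixing coefficients decay geometrically.

**(A3)** $X$ has a density that is bounded away from $0$ on an $\varepsilon$-neighborhood of $\mathcal C$.

**(A4)** For some $\varepsilon$-neighborhood $\tilde{\mathcal C}$ of $\mathcal C$, the modulus $M(s)=\sup\{\pi(\mu_x,\mu_{x'}):x,x'\in\tilde{\mathcal C},\ |x-x'|\le s\}$ tends to $0$ as $s\to0$.

**(A5)** $L$ is Hölder continuous, of some order $\beta\in\,]0,1]$, and $\int e^{|u|}L(u)\,du<\infty$.

**(A6)** $nh_n^p(\log n)^{-6}\to\infty$.

**Theorem 2.2** *Assume* **(A1)–(A6)**, *and let $\xi>0$ and $\lambda\in\,]0,1[$. Almost surely, for any choice of the medians $m(\mu_x^n)$,*
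$$\sup_{x\in\mathcal C}\|m(\mu_x^n)-m(\mu_x)\|=O\Big(h_n^\xi+\frac{\log n}{(nh_n^p)^{1/2}}+M(h_n^\lambda)^{1/2}\Big).$$

**Remark 2.3** By (A6), the middle term is $o((nh_n^p)^{-1/4})$, so this bound implies that of [2, Theorem 2.2]. Assumptions (A2)–(A6) follow from those made there. For $q=2$ so does (A1), by Theorem 2.1 iii). For $q>2$, (A1) is an additional restriction.

## 3 Proofs

### 3.1 Proof of Theorem 2.1

We rely on one lemma, whose proof follows that of the theorem.

**Lemma 3.1** *Let $\mu\in\mathcal P_d$, $\gamma\in\,]0,1]$, $b\in\mathbb R^d$ and $r=\|b-m(\mu)\|$. Then*
$$\varphi_\mu(b)-\varphi_\mu(m(\mu))\ge\frac{\gamma K(\mu,\gamma)\,r^2}{4(1+r)}.$$

**Proof of Theorem 2.1** Let $a=m(\mu)$, $b=m(\nu)$ and
$$g_{a,b}(t)=\|t-b\|-\|t-a\|.$$
Since $b$ minimizes $\varphi_\nu$, we have $\int g_{a,b}\,d\nu\le0$. Lemma 3.1 therefore gives
$$\frac{\gamma K(\mu,\gamma)\,r^2}{4(1+r)}\le\int g_{a,b}\,d(\mu-\nu)=(\varphi_\mu-\varphi_\nu)(b)-(\varphi_\mu-\varphi_\nu)(a),$$
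which proves ii). The function $g_{a,b}$ is $2$-Lipschitz and bounded by $r$. So the integral is at most $(2+r)\pi(\mu,\nu)$, which proves i).

For iii), let $Q(u,l)$ be the second derivative of $s\mapsto\|u+sl\|$ at $s=0$, for $u\ne0$. Differentiation and Lagrange's identity give
$$\frac{\|u\|^{2q-1}}{q-1}\,Q(u,l)=\sum_i|u_i|^q\sum_i|u_i|^{q-2}l_i^2-\Big(\sum_i|u_i|^{q-2}u_il_i\Big)^2=\sum_{i<j}|u_iu_j|^{q-2}(u_il_j-u_jl_i)^2.$$
For some $\alpha\in B(a,\gamma/2)$ and some unit vector $l$, the constant $K(\mu,\gamma)$ equals
$$\int_{B^c(a,\gamma)}Q(t-\alpha,l)\,\mu(dt),\tag{3.1}$$
and it is the least of these integrals. The integrand is continuous and nonnegative on the open set $B^c(a,\gamma)$. Hence (3.1) is zero exactly when the integrand vanishes on $S(\mu,\gamma)$, that is, when $S(\mu,\gamma)\subset\alpha+N_l$. The set $\alpha+N_l$ is a line if $q=2$, and is Lebesgue-null for every $q$. □

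**Proof of Lemma 3.1** Write $b=m(\mu)+rl$ with $\|l\|=1$, and let $f'$ be the right derivative of the convex function $f(s)=\varphi_\mu(m(\mu)+sl)$. Since $f$ is minimal at $0$, we have $f'(0)\ge0$.

Now $\varphi_\mu$ is the sum of $\varphi_{\mu,\gamma}$ and a convex function. So $f'$ increases at rate at least $K(\mu,\gamma)$ on $[0,\gamma/2]$, and it does not decrease afterwards. Thus, for $0\le s\le r$,
$$f'(s)\ge K(\mu,\gamma)\min(s,\gamma/2)\ge\frac{\gamma K(\mu,\gamma)}{2(1+r)}\,s.$$
Integrate over $[0,r]$. □

This completes the proof of Theorem 2.1.

### 3.2 Proof of Proposition 2.1

Let $U$ be a symmetric real random variable with $P(|U|\le s)=(s/2)^{q-1}$ for $0\le s\le2$. For $0\le\varepsilon<1$, let $U_\varepsilon=\varepsilon$ if $|U|\le\varepsilon$, and $U_\varepsilon=U$ otherwise. With $e_1,e_2$ the first two basis vectors, set
$$\nu_\varepsilon=\tfrac12\operatorname{Law}(U_\varepsilon e_1)+\tfrac14(\delta_{2e_2}+\delta_{-2e_2}),\qquad\mu=\nu_0.$$
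For any $1$-Lipschitz function $f$, we have $|\int f\,d(\mu-\nu_\varepsilon)|\le\frac12E|U-U_\varepsilon|\le\varepsilon^q$. This gives both upper bounds, since the integrand defining $\varphi_\mu$ is $2$-Lipschitz in $t$.

Each support contains the four points $\pm2e_1,\pm2e_2$. By Kemperman's uniqueness theorem, recalled in Section 1.1, each median is unique. By symmetry it lies on the first axis, where
$$2\varphi_{\nu_\varepsilon}(se_1)=E|U_\varepsilon-s|+(2^q+|s|^q)^{1/q}+\text{constant}.$$
At $s=\varepsilon$, the first term has left and right derivatives $-(\varepsilon/2)^{q-1}$ and $(\varepsilon/2)^{q-1}$. The derivative of the second term lies in $[0,(\varepsilon/2)^{q-1}]$. Hence $m(\nu_\varepsilon)=\varepsilon e_1$, and in particular $m(\mu)=0$. The same four points show that $H(\mu,\gamma)$ holds. □

### 3.3 Proof of Theorem 2.2

We use the Bernstein inequality of Merlevède, Peligrad and Rio [6, Theorem 2]. Let $(V_i)$ be a stationary, centered sequence with $|V_i|\le b$ and with strong mixing coefficients $\alpha(j)\le e^{-c_1j}$. There is $c_2>0$, depending only on $c_1$, such that for $n\ge2$ and $\zeta>0$,
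$$P\Big(\Big|\sum_{i=1}^nV_i\Big|\ge\zeta\Big)\le2\exp\Big(-\frac{c_2\,\zeta^2}{nv^2+b^2+b\,\zeta\log^2n}\Big),\qquad v^2=EV_1^2+2\sum_{j>1}|EV_1V_j|.\tag{3.2}$$
Since $\alpha(j)\le1/4$ always holds, (A2) provides such a $c_1$.

We also need one lemma, proved at the end of the section.

**Lemma 3.2** *Under* **(A1)** *and* **(A4)**, *the map $x\mapsto m(\mu_x)$ is continuous on $\mathcal C$, and $\kappa=\inf_{x\in\mathcal C}K(\mu_x,\gamma)$ is positive.*

**Proof of Theorem 2.2** Write $h=h_n$ and
$$\rho=D\big(h^\xi+(nh^p)^{-1/2}\log n+M(h^\lambda)^{1/2}\big),$$
where $D\ge1$ will be chosen large. Note that $\rho\to0$. Below, $c$ and $C$ are positive constants independent of $D$, and all estimates hold for large $n$, uniformly in $\theta$. Here $\theta=(x,a,l)$ ranges over the set
$$\Theta=\{(x,m(\mu_x),l):x\in\mathcal C,\ \|l\|=1\},$$
which is bounded by Lemma 3.2. Put
$$Z_i(\theta)=\rho^{-1}L\big((x-X_i)/h\big)\,g_{a,a+\rho l}(Y_i).$$
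It suffices to show that, almost surely, for all large $n$,
$$\sum_{i=1}^nZ_i(\theta)>0\quad\text{for all }\theta\in\Theta.\tag{3.3}$$
Indeed, (3.3) implies that $\mu_x^n$ is well defined, and that $\varphi_{\mu_x^n}$ is larger at every point of the sphere of radius $\rho$ about $m(\mu_x)$ than at its center. By convexity, all its minimizers then lie inside that sphere.

*The kernel.* By (A3), $w=w(x)=EL((x-X)/h)\ge ch^p$. By Hölder continuity, $L\ge L(u)/2$ on a ball of radius $cL(u)^{1/\beta}$ about $u$. Integrating $L$ over this ball shows that $L$ is bounded. Integrating $e^{|\cdot|}L$ over it then shows that $L(u)^{1+p/\beta}\le Ce^{-|u|}$. Hence
$$\tau:=\sup_{|u|>h^{\lambda-1}}L(u)=o(h^{p+\xi})=o(\rho w).$$

*The mean.* Let $c_0=\gamma\kappa/32$ and take $D^2\ge3/c_0$. The quantity $G(x')=\rho^{-1}\int g_{a,a+\rho l}\,d\mu_{x'}$ is always at least $-1$. If $|x'-x|\le h^\lambda$, then Lemma 3.1 and the definition of $\pi$ give
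$$G(x')\ge4c_0\rho-3M(h^\lambda)/\rho\ge3c_0\rho.$$
Conditioning on $X_1$, we obtain
$$EZ_1(\theta)\ge3c_0\rho(w-\tau)-\tau\ge2c_0\rho w.$$

*The fluctuation.* We have $|Z_i|\le C$ and $EZ_i^2\le Cw$. The Cauchy–Schwarz inequality and the covariance inequality for bounded mixing variables give
$$|\operatorname{Cov}(Z_1,Z_{1+j})|\le C\min(w,e^{-c_1j}).$$
As $w\ge1/n$, the sequence $V_i=Z_i-EZ_i$ satisfies $v^2\le Cw\log n$. Apply (3.2) with $\zeta=c_0n\rho w$:
$$P\Big(\frac1n\sum_{i=1}^nZ_i(\theta)\le c_0\rho w\Big)\le2\exp\Big(-\frac{c\,nh^p\rho^2}{\log n+\rho\log^2n}\Big)\le2n^{-cD}.\tag{3.4}$$
The last step uses $\rho(nh^p)^{1/2}\ge D\log n$ and $(nh^p)^{1/2}\ge\log^2n$.

*Uniformity.* Since $h\ge1/n$ and $\rho\ge n^{-1/2}$, we have
$$|Z_i(\theta)-Z_i(\theta')|\le Cn|\theta-\theta'|^\beta\quad\text{when }|\theta-\theta'|\le1,$$
for any fixed norm on $\mathbb R^{p+2d}$. Take a net in $\Theta$ of mesh $n^{-3/\beta}$ with $O(n^J)$ points, where $J=3(p+2d)/\beta$. Choose $D$ so that $cD\ge J+2$ in (3.4). By the Borel–Cantelli lemma, almost surely for all large $n$,
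$$\frac1n\sum_{i=1}^nZ_i>c_0\rho w\ge cn^{-3/2}$$
at every point of the net. Moving from the net to any point of $\Theta$ changes the average by $O(n^{-2})$. This proves (3.3). □

**Proof of Lemma 3.2** Fix $x\in\mathcal C$. Theorem 2.1 i), applied to $\mu_x$ and $\mu_{x'}$, shows that $r/(1+r)\to0$ as $x'\to x$, where $r=\|m(\mu_x)-m(\mu_{x'})\|$. This is the continuity.

Now choose $x_j\in\mathcal C$ with $K(\mu_{x_j},\gamma)\to\kappa$. By (3.1), $K(\mu_{x_j},\gamma)=EF(T_j,v_j,l_j)$ for some $\|v_j\|\le\gamma/2$ and $\|l_j\|=1$. Here $T_j+m(\mu_{x_j})$ has law $\mu_{x_j}$, and
$$F(u,v,l)=Q(u-v,l)\ \text{ if }\|u\|>\gamma,\qquad F(u,v,l)=0\ \text{ otherwise}.$$
The function $F$ is nonnegative and lower semicontinuous on $\{\|v\|\le\gamma/2\}$. Along a subsequence, $(x_j,v_j,l_j)\to(x,v,l)$. By (A4) and the continuity just proved, $T_j$ converges in law to $T$, where $T+m(\mu_x)$ has law $\mu_x$. The portmanteau theorem gives
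$$\kappa\ge EF(T,v,l)\ge K(\mu_x,\gamma)>0.\qquad\square$$
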